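\documentclass[10pt,aps,notitlepage,onecolumn,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bd}{\mathrm{d}}
\newcommand{\be}{\mathrm{e}}
\newcommand{\innp}[2]{\langle{#1},{#2}\rangle}
\newcommand{\SDP}{\mathrm{SDP}}

\begin{document}

\title{Computer-free lower bounds on finite-order Grothendieck constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The Grothendieck constant $K_G(d)$ measures how much a bilinear form can gain when signs are replaced by unit vectors of $\mathbb{R}^d$.
  Designolle, Vértesi, and Pokutta proved that $K_G(3)\geq1.43670$, $K_G(4)\geq1.48579$, and $K_G(5)\geq1.49339$ by solving three large binary optimisation problems on a computer.
  Here, we prove slightly stronger bounds by hand.
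  For $d=3$, we apply the mean value property of harmonic functions to the kernel $1/\innp{x}{y}$ on the sphere and obtain $K_G(3)\geq1/\ln2>1.44269$.
  For $d=4$, we show that hemispheres are optimal for a cubic kernel, which gives $K_G(d)>1.49416$ for all $d\geq4$.
  In particular, two-qubit Werner states are nonlocal at every visibility above $\ln2$.
\end{abstract}

\maketitle

\section{Introduction}

Grothendieck showed in 1953 that relaxing signs to unit vectors increases the maximum of a bilinear form by at most a universal factor~\cite{Gro53,Pis12}.
When the vectors are confined to $\mathbb{R}^d$, the best factor is denoted $K_G(d)$.
Krivine found that $K_G(2)=\sqrt2$~\cite{Kri79}, and no later term of this sequence is known.

The case $d=3$ matters in quantum information, where it fixes the amount of noise that the nonlocality of a singlet can tolerate~\cite{Tsi87,AGT06}.
Analytical constructions have brought the lower bound on $K_G(3)$ just above $\sqrt2$~\cite{Ver08,HLZ15}, and further progress has come from computers~\cite{DBV17,DIB23}.
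The main result of Designolle, Vértesi, and Pokutta~\cite{DVP} consists of the three certified bounds recalled in Table~\ref{tab:bounds}.
Their proof finds matrices of sizes $97\times97$, $60\times360$, and $65\times385$ with a Frank-Wolfe algorithm, and then maximises over signs with exact solvers.
A faster solver has since improved these bounds, reaching $K_G(3)\geq1.438746$~\cite{MDBV26}, and a Bell inequality corresponding to about $1.4443$ is quoted in~\cite{Cap26}.
Our aim is a short proof rather than a numerical record.

Another approach replaces matrices by rotation-invariant operators~\cite{Dav84,Ree91,BBT11}.
Bene and Vértesi~\cite{BV26} recently evaluated the operator of Davie and Reeds on spheres of small dimension.
It recovers the bound of~\cite{DVP} for $d=5$, but falls well short for $d=3$ and $d=4$.
They also conjectured that hemispheres are optimal for a family of cubic kernels.
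This would suffice for $d=4$, while it would only give $64/45\approx1.4222$ for $d=3$.

In this article, we determine the optimum over signs for two rotation-invariant kernels: a singular one on $S^2$ and one of the cubic kernels of~\cite{BV26} on $S^3$.
The resulting theorem contains all three certified bounds of~\cite{DVP}.

\begin{theorem}
  We have
  \begin{equation}
    K_G(3)\geq\frac{1}{\ln2}>1.44269\qquad\text{and}\qquad K_G(d)\geq\frac{2025\,\pi^2}{13376}>1.49416\quad\text{for all }d\geq4.
  \end{equation}
  \label{thm:main}
\end{theorem}

Section~\ref{sec:prelim} fixes the notation and explains how to pass from kernels to matrices.
Theorem~\ref{thm:main} is proven in Section~\ref{sec:lower}, using nothing beyond basic facts on harmonic functions and spherical harmonics.
Section~\ref{sec:bell} gives the consequence for Bell nonlocality, and Section~\ref{sec:discussion} lists some open questions.

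\begin{table}[ht!]
  \centering
  \begin{tabular}{|c|c|c|c|}
    \hline
    ~$d$~ & ~Exact solvers~\cite{DVP}~ & ~Davie--Reeds operator~\cite{BV26}~ & ~Theorem~\ref{thm:main}~ \\ \hline
    3 & 1.43670 & 1.38673 & 1.44269 \\
    4 & 1.48579 & 1.45247 & 1.49416 \\
    5 & 1.49339 & 1.49410 & 1.49416 \\ \hline
  \end{tabular}
  \caption{Lower bounds on $K_G(d)$, rounded down.}
  \label{tab:bounds}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

For a real matrix $M$, let
\begin{equation}
  \SDP_d(M)=\max_{a_j,b_k\in S^{d-1}}\sum_{j,k}M_{jk}\innp{a_j}{b_k},
\end{equation}
so that $\SDP_1(M)$ is a maximum over signs.
Then $K_G(d)$ is the least constant such that $\SDP_d(M)\leq K_G(d)\,\SDP_1(M)$ for all matrices $M$ of any size.
It is nondecreasing in $d$.

Functions on spheres are real-valued, and integrals over spheres refer to the uniform probability measure.
We write $x_1,\ldots,x_d$ for the coordinate functions on $S^{d-1}$.
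The following discretisation is standard, see for instance~\cite{BBT11,BV26}.

\begin{lemma}
  Let $B$ be a bilinear form on the polynomial functions on $S^{d-1}$, and let $C>0$ satisfy $|B(f,g)|\leq C\|f\|_\infty\|g\|_\infty$ for all $f,g$.
  Then $K_G(d)\geq\frac1C\sum_{i=1}^dB(x_i,x_i)$.
  \label{lem:discrete}
\end{lemma}

\begin{proof}
  By density, $B$ extends to continuous functions with the same bound.
  Take a finite continuous partition of unity $(\chi_j)$, with $\chi_j\geq0$ supported within distance $\varepsilon$ of a point $a_j\in S^{d-1}$, and set $M_{jk}=B(\chi_j,\chi_k)$.
  Any signed sum of the $\chi_j$ is bounded by one, so $\SDP_1(M)\leq C$.
  The function $h_i=\sum_j(a_j)_i\,\chi_j$ is uniformly within $\varepsilon$ of $x_i$, and
  \begin{equation}
    \sum_iB(h_i,h_i)=\sum_{j,k}M_{jk}\innp{a_j}{a_k}\leq\SDP_d(M)\leq K_G(d)\,C.
  \end{equation}
  Letting $\varepsilon\to0$ concludes the proof.
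\end{proof}

\section{Lower bounds on $K_G(d)$}
\label{sec:lower}

For the two forms below, the sum in Lemma~\ref{lem:discrete} is immediate.
The work lies in finding $C$, which is the step that requires a solver in~\cite{DVP}.

\subsection{A singular kernel in dimension three}
\label{sec:three}

For a polynomial $f$ on $S^2$, define
\begin{equation}
  Tf(y)=\int_{S^2}\frac{f(x)-f\big(x-2\innp{x}{y}y\big)}{2\innp{x}{y}}\,\bd x.
  \label{eqn:T}
\end{equation}
This is the principal value of $\int f(x)/\innp{x}{y}\,\bd x$, written so that the integrand is a polynomial in $x$ and $y$.
If $f$ is even, the integrand is odd in $x$ and $Tf=0$.
If $f$ is linear, the integrand equals $f(y)$ and $Tf=f$.

The operator $T$ is known in integral geometry as a spherical convolution of Hilbert type~\cite{Kaz18}.
Our proof combines two existing ideas.
Integrals along geodesics are completed to functions that are holomorphic in the direction of the geodesic, as in geometric tomography~\cite{PU05,SU11}.
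The mean value property is then applied to a well-chosen function of them, as in the sharp inequalities for conjugate functions~\cite{Pic72}.

\begin{proposition}
  Every polynomial $f$ on $S^2$ satisfies $\int_{S^2}|Tf(y)|\,\bd y\leq(\ln2)\,\|f\|_\infty$.
  \label{prop:three}
\end{proposition}

\begin{proof}
  We may assume that $f$ is odd and that $\|f\|_\infty<1$.
  On the strip $|a|<\pi/2$, consider the harmonic function
  \begin{equation}
    U(a,b)=\ln|2\cos(a+ib)|=\tfrac12\ln(2\cos2a+2\cosh2b)=|b|+\ln\big|1+\be^{-2|b|+2ia}\big|.
  \end{equation}
  The second expression shows that $U$ is even in each variable and decreasing in $|a|$.
  The third one and Jensen's formula give
  \begin{equation}
    \frac1\pi\int_{-\pi/2}^{\pi/2}U(a,b)\,\bd a=|b|.
    \label{eqn:jensen}
  \end{equation}
  For a positively oriented orthonormal frame $(n,p,y)$, put
  \begin{equation}
    G(n,p)=\frac12\int_0^\pi f(n\cos\theta+p\sin\theta)\,\bd\theta.
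  \end{equation}
  Then $|G|<\pi/2$, and $G(n,-p)=-G(n,p)$ because $f$ is odd.
  We average the continuous function $U\big(G(n,p),Tf(y)\big)$ over all frames, for the Haar measure, in two ways.

  \emph{Rotating the frame about $n$.}
  Let $p_\phi$ run through the great circle $n^\perp$ at unit speed, with $p=p_\phi$ and $y=p_{\phi+\pi/2}$.
  The trigonometric polynomial $\gamma(\phi)=G(n,p_\phi)$ changes sign under $\phi\mapsto\phi+\pi$.
  Hence $\gamma(\phi)=\mathrm{Re}\,F(\be^{i\phi})$ for a complex polynomial $F$ containing only odd powers.
  In Eq.~\eqref{eqn:T}, write $x=n\cos\theta+p_{\phi+\psi}\sin\theta$.
  Then $\innp{x}{y}=\sin\theta\sin\psi$, the measure is $\sin\theta\,\bd\theta\,\bd\psi/4\pi$, and the reflection in $y^\perp$ is $\psi\mapsto-\psi$.
  The factors $\sin\theta$ cancel, which leaves
  \begin{equation}
    Tf(y)=\frac1{2\pi}\int_0^{2\pi}\frac{\gamma(\phi+\psi)-\gamma(\phi-\psi)}{2\sin\psi}\,\bd\psi=-\mathrm{Im}\,F(\be^{i\phi}),
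  \end{equation}
  since $\sin(m\psi)/\sin\psi$ has mean one for every odd $m>0$.
  By the maximum principle, $|\mathrm{Re}\,F|<\pi/2$ on the closed unit disc, so $\ln|2\cos F|$ is harmonic there.
  The mean of $U(G,Tf)=\ln|2\cos F(\be^{i\phi})|$ over $\phi$ is therefore $\ln|2\cos F(0)|=\ln2$.

  \emph{Rotating the frame about $y$.}
  Now $b=Tf(y)$ stays fixed.
  Let $n_\alpha$ run through the great circle $y^\perp$ at unit speed, with $n=n_\alpha$ and $p=n_{\alpha+\pi/2}$.
  Then $G(n,p)$ equals
  \begin{equation}
    h(\alpha)=\frac12\int_\alpha^{\alpha+\pi}f(n_\theta)\,\bd\theta.
  \end{equation}
  As $h(\alpha+\pi)=-h(\alpha)$, the function $h$ has a zero $\alpha_0$, and $|h|$ has period $\pi$.
  As $|h'|\leq1$, we have $|h(\alpha_0+a)|\leq|a|$.
  By Eq.~\eqref{eqn:jensen}, the mean of $U(G,Tf)$ over $\alpha$ is thus
  \begin{equation}
    \frac1\pi\int_{-\pi/2}^{\pi/2}U\big(h(\alpha_0+a),b\big)\,\bd a\geq\frac1\pi\int_{-\pi/2}^{\pi/2}U(a,b)\,\bd a=|Tf(y)|.
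    \label{eqn:second}
  \end{equation}

  The average over all frames equals $\ln2$ by the first computation, and is at least $\int|Tf|$ by the second.
\end{proof}

We apply Lemma~\ref{lem:discrete} to $B(f,g)=\int g\,Tf$ with $C=\ln2$.
Since $\sum_iB(x_i,x_i)=\int\sum_ix_i^2=1$, we obtain $K_G(3)\geq1/\ln2$, which is the first half of Theorem~\ref{thm:main}.

\subsection{A cubic kernel in dimension four}
\label{sec:four}

Let $\Pi_k$ be the orthogonal projection of $L^2(S^3)$ onto the spherical harmonics of degree $k$.
By the addition theorem~\cite{AH12}, the kernels of $\Pi_1$ and $\Pi_3$ are $4\innp{x}{y}$ and $32\innp{x}{y}^3-16\innp{x}{y}$.
We use the symmetric form
\begin{equation}
  B(f,g)=\iint\big(25\innp{x}{y}-32\innp{x}{y}^3\big)f(x)g(y)\,\bd x\,\bd y=\tfrac94\innp{\Pi_1f}{\Pi_1g}-\innp{\Pi_3f}{\Pi_3g},
  \label{eqn:B}
\end{equation}
which belongs to the family proposed in~\cite{BV26}.
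Points of $S^3$ are written $x=(c\,\omega,z)$, where $z\in[-1,1]$, $c=\sqrt{1-z^2}$, and $\omega\in S^2$.
The uniform measure is then $\bd\nu(z)\,\bd\omega$ with $\bd\nu=\frac2\pi c\,\bd z$, and
\begin{equation}
  \mu:=\int_{S^3}|z|=\frac4{3\pi},\qquad\int_{S^3}|z|^3=\frac25\mu,\qquad\frac8\pi=6\mu.
\end{equation}
All decimal constants in this subsection are exact.

\begin{proposition}
  If $f,g:S^3\to[-1,1]$ are measurable, then $B(f,g)\leq8.36\,\mu^2$.
  \label{prop:four}
\end{proposition}

The value $8.36\,\mu^2$ is attained by $f=g=\mathrm{sgn}(z)$.
We follow the plan used in Gaussian space by Saha et al.~\cite{SLX26}, which develops that of Davie and Reeds~\cite{Dav84,Ree91}.
It separates $(f+g)/2$ from $(f-g)/2$, takes its axis from the former, and bounds the latter on one-dimensional fibres.
The fibre inequality in~\cite{SLX26} is verified by interval arithmetic.
Ours comes from the positivity of a kernel.

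\begin{lemma}
  Let $w:S^3\to[-1,1]$ be measurable, with $\int|w||z|\leq\mu s$ and $\int|w||z|^3\leq\mu t$.
  Then
  \begin{equation}
    -B(w,w)\leq\mu^2\min\big\{5.78\sqrt s,\ 10.98\,s+6.6\,t+64\,t^2\big\}.
    \label{eqn:w}
  \end{equation}
  \label{lem:w}
\end{lemma}

\begin{proof}
  Let $Q\geq0$ be a bounded symmetric kernel on $[-1,1]^2$ and let $|v|\leq1$.
  Splitting the square according to the larger of $|z|$ and $|z'|$ gives
  \begin{equation}
    \iint Q(z,z')v(z)v(z')\,\bd\nu(z)\,\bd\nu(z')\leq2\int|v(z)|\left(\int_{-|z|}^{|z|}Q(z,z')\,\bd\nu(z')\right)\bd\nu(z).
    \label{eqn:split}
  \end{equation}
  We will use this on each meridian, that is, for fixed $\omega$, and then average over $\omega$.

  \emph{First bound.}
  For $Q=1$, the inner integral is at most $4|z|/\pi$.
  Taking $v=|w|$ and using the Cauchy--Schwarz inequality in $\omega$, we get $(\int|w|)^2\leq6\mu\int|w||z|\leq6\mu^2s$.
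  Hence $-B(w,w)\leq\|\Pi_3w\|^2\leq\int|w|\leq\mu\sqrt{6s}$, and $\sqrt6/\mu<5.78$.

  \emph{Second bound.}
  For $0\leq j\leq3$, define functions on $S^2$ by $X_j(\omega)=\int w(c\,\omega,z)\,c^{3-j}z^j\,\bd\nu(z)$.
  For $X\in L^2(S^2)$, let $[X]_k=\iint\innp{\omega}{\omega'}^kX(\omega)X(\omega')\,\bd\omega\,\bd\omega'$.
  Expanding $\innp{x}{x'}=cc'\innp{\omega}{\omega'}+zz'$ in Eq.~\eqref{eqn:B}, and using $c=c^3+cz^2$ and $z=c^2z+z^3$, we find
  \begin{equation}
    -B(w,w)=32\big([X_0]_3+3[X_1]_2+3[X_2]_1+[X_3]_0\big)-25\big([X_0+X_2]_1+[X_1+X_3]_0\big).
  \end{equation}
  Let $P_m$ project onto the harmonics of degree $m$ on $S^2$.
  Its kernel is $2m+1$ times the Legendre polynomial of degree $m$~\cite{AH12}.
  The kernels $\innp{\omega}{\omega'}^k$ for $k=0,1,2,3$ therefore act as $P_0$, $\frac13P_1$, $\frac13P_0+\frac2{15}P_2$, and $\frac15P_1+\frac2{35}P_3$.
  Sorting by degree yields
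  \begin{equation}
    -B(w,w)=\tfrac{64}{35}\|P_3X_0\|^2+\tfrac{64}5\|P_2X_1\|^2+\int q_1(P_1X_0,P_1X_2)\,\bd\omega+q_0(P_0X_1,P_0X_3),
  \end{equation}
  where
  \begin{align}
    q_1(a,b)&=\tfrac{32}5a^2+32b^2-\tfrac{25}3(a+b)^2\leq1.83\,a^2+44.4\,b^2,\\
    q_0(a,b)&=32a^2+32b^2-25(a+b)^2\leq18\,a^2+64\,b^2.
  \end{align}
  These inequalities hold because the gaps are at least $3.43a^2+16ab+20.4b^2$ and $11a^2+50ab+57b^2$, both of negative discriminant.
  Moreover, $\frac{64}{35}<1.83$, $\frac{64}5<18$, and $|P_0X_3|=|\int wz^3|\leq\mu t$.
  By orthogonality of the $P_m$,
  \begin{equation}
    -B(w,w)\leq\int\big(1.83\,X_0^2+18\,X_1^2+44.4\,X_2^2\big)\,\bd\omega+64\mu^2t^2.
    \label{eqn:fibre}
  \end{equation}

  For fixed $\omega$, the integrand is the left-hand side of Eq.~\eqref{eqn:split} with $v=w$ and
  \begin{equation}
    Q(z,z')=cc'\big(1.83\,(cc')^2+18\,cc'zz'+44.4\,(zz')^2\big).
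  \end{equation}
  This kernel is nonnegative, as $1.83\times44.4>9^2$.
  Its middle term is odd in $z'$ and drops out of the inner integral.
  With $Z=z^2$, that integral equals $\frac4\pi|z|\,c\,p(Z)$, where
  \begin{equation}
    p(Z)=1.83\,(1-Z)\big(1-\tfrac23Z+\tfrac15Z^2\big)+44.4\,Z^2\big(\tfrac13-\tfrac15Z\big)=1.83-3.05\,Z+16.386\,Z^2-9.246\,Z^3.
  \end{equation}
  We claim that $c\,p(Z)\leq1.83+1.1\,Z$.
  Indeed, $c=1-Z/(1+c)$, and the tangent lines at $0.6$ give $1/(1+c)\geq0.84-0.36\,c$ and $Z^2\geq1.2\,Z-0.36$.
  Using also $Z=1-c^2$, we obtain
  \begin{equation}
    c\,p(Z)-1.83=Z\left(-\frac{1.83}{1+c}+c\,\big({-3.05}+16.386\,Z-9.246\,Z^2\big)\right)\leq Z\big({-1.53}+6.23\,c-5.29\,c^3\big).
  \end{equation}
  For $c\geq0$, the function $6.23\,c-5.29\,c^3$ peaks at $c_*=\sqrt{6.23/15.87}<0.63$, with value $\frac23\times6.23\,c_*<2.63$.
  This proves the claim.
  By Eq.~\eqref{eqn:split}, the integral in Eq.~\eqref{eqn:fibre} is then at most $6\mu\int|w|\big(1.83|z|+1.1|z|^3\big)\leq\mu^2(10.98\,s+6.6\,t)$.
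\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
  Let $u=(f+g)/2$ and $w=(f-g)/2$, so that $|u|+|w|\leq1$ and $B(f,g)=B(u,u)-B(w,w)$.
  After a rotation, the vector $\int u(x)\,x\,\bd x$ is a nonnegative multiple of $(0,0,0,1)$.
  Define $s\in[0,1]$ and $t\geq0$ by
  \begin{equation}
    \int uz=\mu(1-s)\qquad\text{and}\qquad\int uz^3=\mu\big(\tfrac25-t\big).
  \end{equation}
  Since $|w||z|^j\leq|z|^j-uz^j$, Lemma~\ref{lem:w} applies with these values of $s$ and $t$.

  Our choice of axis gives $\|\Pi_1u\|^2=4(\int uz)^2$.
  The function $4z-8z^3$ is a harmonic of degree three and of unit norm, so $\|\Pi_3u\|^2\geq16\big(\int u\,(z-2z^3)\big)^2$.
  Therefore
  \begin{equation}
    B(u,u)/\mu^2\leq9(1-s)^2-16(0.2-s+2t)^2=8.36-11.6\,s-12.8\,t-7s^2+64st-64t^2.
    \label{eqn:u}
  \end{equation}
  We bound $R=B(f,g)/\mu^2$ by adding Eqs.~\eqref{eqn:w} and~\eqref{eqn:u}, in three cases.
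  \begin{itemize}
    \item If $t\leq0.06$, the second bound in Eq.~\eqref{eqn:w} gives $R-8.36\leq-7s^2+64st-0.62\,s-6.2\,t$.
      The right-hand side is affine in $t$ and nonpositive at $t=0$.
      At $t=0.06$ it equals $-7s^2+3.22\,s-0.372$, which is negative because $3.22^2<28\times0.372$.
    \item If $t\geq0.06$ and $s\leq0.32$, we use $5.78\sqrt s\leq9s+0.93$, which holds because $5.78^2<36\times0.93$.
      This gives
      \[
        R\leq9(1-s)^2-16(0.32-s)^2+9s+0.93=8.2916+1.24\,s-7s^2\leq8.2916+\frac{1.24^2}{28}<8.35.
      \]
    \item If $s\geq0.32$, then $R\leq9(1-s)^2+5.78\,(s+\frac14)$.
      This convex function of $s$ is below $7.5$ at $s=0.32$ and at $s=1$.
  \end{itemize}
  In all cases $R\leq8.36$.
\end{proof}

By Eq.~\eqref{eqn:B}, we have $\sum_iB(x_i,x_i)=\frac94$.
Lemma~\ref{lem:discrete} and Proposition~\ref{prop:four}, the latter applied to $\pm g$, now give
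\begin{equation}
  K_G(4)\geq\frac{9/4}{8.36\,\mu^2}=\frac{2025\,\pi^2}{13376}.
\end{equation}
Since $K_G(d)$ is nondecreasing in $d$, this completes the proof of Theorem~\ref{thm:main}.

\subsection{Implications for Bell nonlocality}
\label{sec:bell}

A two-qubit Werner state is a singlet with visibility $v$ mixed with white noise.
It has a local model for all projective measurements exactly when $v\leq1/K_G(3)$~\cite{AGT06}.
By Theorem~\ref{thm:main}, it is thus nonlocal for every $v>\ln2\approx0.69315$, compared with $0.69604$ in~\cite{DVP}.
For each such $v$, a fine enough partition in Lemma~\ref{lem:discrete} provides a violated Bell inequality with finitely many settings.
Little room is left for improvement, as a local model is reported at $v=0.6910$~\cite{Cap26}.

\section{Discussion}
\label{sec:discussion}

We recovered the certified lower bounds on $K_G(d)$ of~\cite{DVP}, with better constants, from two inequalities that can be checked by hand.
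Unlike~\cite{DVP}, we do not obtain Bell inequalities with few settings.
We also leave aside the heuristic values proposed there and the generalised constants $K_G(d\mapsto2)$.

Bene and Vértesi conjecture that hemispheres are optimal on $S^3$ for the kernel $\innp{x}{y}-\lambda\innp{x}{y}^3$ whenever $0\leq\lambda\leq35/27$~\cite{BV26}.
Proposition~\ref{prop:four} proves this at $\lambda=32/25$.
The case $\lambda=0$ is immediate, and the interval $0\leq\lambda\leq32/25$ follows by convexity.
The remaining range would raise the bound on $K_G(4)$ to about $1.4983$.

The constant $\ln2$ comes from the fact that Eq.~\eqref{eqn:second} is an equality when $f$ is the sign function of a hemisphere.
It would be interesting to find a singular kernel with a similar property in higher dimensions, which could replace the estimates of Section~\ref{sec:four} by a second exact computation.

\begin{thebibliography}{99}
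\bibitem{Gro53} A.~Grothendieck, Résumé de la théorie métrique des produits tensoriels topologiques, Bol. Soc. Mat. São Paulo \textbf{8}, 1 (1953).
\bibitem{Pis12} G.~Pisier, Grothendieck's theorem, past and present, Bull. Amer. Math. Soc. \textbf{49}, 237 (2012).
\bibitem{Kri79} J.-L.~Krivine, Constantes de Grothendieck et fonctions de type positif sur les sphères, Adv. Math. \textbf{31}, 16 (1979).
\bibitem{Tsi87} B.~S.~Tsirelson, Quantum analogues of the Bell inequalities. The case of two spatially separated domains, J. Soviet Math. \textbf{36}, 557 (1987).
\bibitem{AGT06} A.~Acín, N.~Gisin, and B.~Toner, Grothendieck's constant and local models for noisy entangled quantum states, Phys. Rev. A \textbf{73}, 062105 (2006).
\bibitem{Ver08} T.~Vértesi, More efficient Bell inequalities for Werner states, Phys. Rev. A \textbf{78}, 032112 (2008).
\bibitem{HLZ15} B.~Hua, M.~Li, T.~Zhang, C.~Zhou, X.~Li-Jost, and S.-M.~Fei, Towards Grothendieck constants and LHV models in quantum mechanics, arXiv:1501.05507.
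\bibitem{DBV17} P.~Diviánszky, E.~Bene, and T.~Vértesi, Qutrit witness from the Grothendieck constant of order four, Phys. Rev. A \textbf{96}, 012113 (2017).
\bibitem{DIB23} S.~Designolle, G.~Iommazzo, M.~Besançon, S.~Knebel, P.~Gelß, and S.~Pokutta, Improved local models and new Bell inequalities via Frank-Wolfe algorithms, Phys. Rev. Research \textbf{5}, 043059 (2023).
\bibitem{DVP} S.~Designolle, T.~Vértesi, and S.~Pokutta, Better bounds on finite-order Grothendieck constants, arXiv:2409.03739.
\bibitem{MDBV26} I.~Márton, P.~Diviánszky, E.~Bene, and T.~Vértesi, Exact classical bounds of bipartite correlation Bell inequalities using improved branch-and-bound, arXiv:2611.22893.
\bibitem{Cap26} Capibara.jl: A user-friendly Julia package for two-qubit steering and Bell nonlocality, arXiv:2612.28059.
\bibitem{Dav84} A.~M.~Davie, Lower bound for $K_G$, unpublished note (1984).
\bibitem{Ree91} J.~A.~Reeds, A new lower bound on the real Grothendieck constant, unpublished note (1991).
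\bibitem{BBT11} J.~Briët, H.~Buhrman, and B.~Toner, A generalized Grothendieck inequality and entanglement in XOR games, arXiv:0901.2009.
\bibitem{BV26} E.~Bene and T.~Vértesi, Heuristic lower bounds on real Grothendieck constants of finite and infinite order, arXiv:2609.35399.
\bibitem{Kaz18} S.~G.~Kazantsev, Funk--Minkowski transform and spherical convolution of Hilbert type in reconstructing functions on the sphere, arXiv:1806.06672.
\bibitem{PU05} L.~Pestov and G.~Uhlmann, Two dimensional compact simple Riemannian manifolds are boundary distance rigid, Ann. of Math. \textbf{161}, 1093 (2005).
\bibitem{SU11} M.~Salo and G.~Uhlmann, The attenuated ray transform on simple surfaces, J. Differential Geom. \textbf{88}, 161 (2011).
\bibitem{Pic72} S.~K.~Pichorides, On the best values of the constants in the theorems of M.~Riesz, Zygmund and Kolmogorov, Studia Math. \textbf{44}, 165 (1972).
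\bibitem{AH12} K.~Atkinson and W.~Han, \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}, Lecture Notes in Mathematics 2044 (Springer, 2012).
\bibitem{SLX26} R.~Saha, A.~Li, A.~Xue, S.~Chaudhuri, A.~Klivans, P.~K.~Kothari, and R.~Meka, New lower and upper bounds for the Grothendieck constant, arXiv:2608.11158.
\end{thebibliography}

\end{document}
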